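# Compression with nested wildcards: All models of a 2-CNF whose graph excludes a theta as an induced minor

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Let $\Theta(k,\ell)$ consist of two vertices joined by $k$ paths of length $\ell$. Suppose that the graph of a 2-CNF with $w$ variables does not have $\Theta(k,\ell)$ as an induced minor. We compress all its models into disjoint rows with nested wildcards in time $w^{O(k^7\ell^4\log^3 w)}$. If $k$ and $\ell$ are at most polylogarithmic, the models can therefore be counted, and one of maximum weight found, in quasi-polynomial time. The same holds for the list 3-colorings of such graphs. This extends the quasi-polynomial independent set algorithm for graphs without long induced cycles, and it covers all outerstring graphs. It also shows that graphs with polynomially many minimal separators have polylogarithmic neighbor-depth, which answers a question of Bergougnoux, Korhonen and Razgon.

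## 1 Introduction

Background on Boolean functions can be found in [CH]. A *2-CNF* $F$ is a conjunction of clauses with at most two literals each. We write $w\ge2$ for its number of variables and $Mod(F)\subseteq\{0,1\}^w$ for its set of models. The *graph of $F$* has the variables as vertices, two of them being adjacent iff they occur together in a clause. If all clauses have the form $\overline{x}_i\vee\overline{x}_j$, the models are the independent sets of this graph. Implications $x_i\to x_j$ similarly describe the ideals of a poset. Counting the models of a 2-CNF is #P-complete [V].

Wild [W] writes $Mod(F)$ as a disjoint union of *012-rows* such as $(0,2,1,2)$, where each 2 may be replaced by either bit. His algorithm takes polynomial time per row, but the number of rows can be large. For example, let $F$ describe the independent sets of $t$ disjoint triangles. Then $3^t$ models have one 1 in each triangle, and no 012-row inside $Mod(F)$ contains two of them.

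Section 6 of [W] asks whether richer wildcards pay off, and whether special types of graphs make the task easier. The two questions belong together. We allow a wildcard to stand for a disjoint union of shorter rows, which may contain wildcards in turn. Such *nested rows* dispose of the triangles at once. Our aim is to show that they work for a wide range of graphs, including dense ones.

An *induced minor* of a graph arises by deleting vertices and contracting edges. We say that $G$ *excludes* $H$ if $H$ is not an induced minor of $G$. For $k,\ell\ge2$ the *theta* $\Theta(k,\ell)$ consists of two vertices, its *poles*, and $k$ internally disjoint paths between them, each with $\ell$ edges.

**Theorem 1:** *Given $k,\ell\ge 2$ and a 2-CNF $F$ whose graph excludes $\Theta(k,\ell)$, one can write $Mod(F)$ in terms of nested rows in time*

$$w^{O(k^7\ell^4\log^3 w)}.$$

*Within the same time one can count the models and find a model of maximum weight.*

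The closest earlier work concerns maximum weight independent sets. Gartland and Lokshtanov [GL] gave a quasi-polynomial algorithm for graphs without long induced paths. It was simplified in [PPR], and extended in [GLPPR] to graphs without long induced cycles, with running time $w^{O(\log^3w)}$. That is the case $k=2$. Dallard, Milanič and Štorgel [DMS] gave a polynomial algorithm for graphs excluding a fixed $K_{2,k}$, which is the case $\ell=2$. They asked about graphs excluding other planar graphs; some further cases are treated in [BDGTW].

Theorem 1 adds to this in three ways.

First, it attains $w^{O(\log^3w)}$ for every fixed theta. The single case $\Theta(3,4)$ covers all outerstring graphs. For these, the independent set algorithm of [KMPV] is polynomial in the size of a given drawing, and that size may have to be exponential [BBD]. We need no drawing.

Second, the exponent is polynomial in $k$. We can therefore treat graphs with polynomially many minimal separators, for which $k=O(\log w)$. Maximum weight independent sets of these graphs are found in polynomial time in [FV]. That method may reach one set in many ways, and so it does not count them. Bergougnoux, Korhonen and Razgon [BKR] asked whether these graphs have polylogarithmic *neighbor-depth*. We show that they do.

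Third, the clauses may have arbitrary signs, and the proof also handles list 3-colorings. Rzążewski [R] recently showed that list 3-colorability can be decided in quasi-polynomial time in graph classes with polynomially many minimal separators. We count the colorings, and we do so in larger classes.

Section 2 introduces nested rows and the branching step. Section 3 draws two consequences from the absence of a theta. Sections 4 and 5 describe two subroutines, which Section 6 combines into the algorithm. Section 7 derives the consequences above and records which ideas come from earlier work.

Logarithms have base 2 unless written $\ln$. Arithmetic on input weights is counted at unit cost.

## 2 Nested rows and marked pivots

We begin with an example (2.1). Then we pass to a setting that includes colorings (2.2), and we explain how branching is paid for (2.3).

**2.1** Consider

$$F_0=(\overline{x}_1\vee x_2)\wedge(\overline{x}_2\vee\overline{x}_3)\wedge(\overline{x}_3\vee\overline{x}_4)\wedge(x_4\vee x_5)\wedge(x_5\vee x_6)\wedge(\overline{x}_6\vee\overline{x}_7).$$

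Setting $x_4=1$ forces $x_3=0$, and setting $x_4=0$ forces $x_5=1$. In both cases the remaining variables fall into two blocks with no clause between them. We give each block its own wildcard.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ | models |
|---|---|---|---|---|---|---|---|---|
| $r_1=$ | $\alpha$ | $\alpha$ | 0 | **1** | $\beta$ | $\beta$ | $\beta$ | $3\cdot4$ |
| $r_2=$ | $\gamma$ | $\gamma$ | $\gamma$ | **0** | 1 | $\eta$ | $\eta$ | $4\cdot3$ |

*Table 1: The 24 models of $F_0$.*

Here

$$\alpha=(0,2)\uplus(1,1),\qquad \beta=(1,0,2)\uplus(2,1,0),$$

$$\gamma=(0,0,2)\uplus(2,1,0),\qquad \eta=(0,2)\uplus(1,0).$$

In general a *nested row* gives some positions an entry 0, 1 or 2, and divides the other positions into blocks. Each block carries a *wildcard*, which is a disjoint union of nested rows on that block. The row denotes the Cartesian product of the sets denoted by its entries and wildcards. Its *size* is the total number of rows at all levels of nesting.

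**2.2** A *list system* consists of the following data:

- a graph $G$ on a set $V$ of $w$ variables;
- for each $v\in V$, a list $L(v)$ of at most $s$ values, where $s\ge2$;
- for each edge, a set of *allowed* pairs of values.

We require:

(1) For no edge $uv$ are there two values of $u$ and two values of $v$ such that all four pairs are allowed.

A *model* picks a value from each list so that every edge receives an allowed pair.

A 2-CNF is a list system with $s=2$. Indeed, a clause on two variables forbids one of the four pairs, and a 1-clause shortens a list. List 3-coloring is a list system with $s=3$, because any two 2-element sets of colors intersect. In rows for a list system, an entry may be any list of values; for 2-CNFs the list $\{0,1\}$ is the entry 2.

Whenever $L(v)=\{c\}$, we delete from the list of each neighbor of $v$ all values not allowed together with $c$. We repeat this until nothing changes, and call the resulting family of lists a *state*. A state is *dead* if some list is empty. Dead states have no models and are discarded at once.

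In a live state, a variable is *open* if its list has at least two values, and *closed* otherwise. The letter $U$ always denotes the current set of open variables. All constraints involving a closed variable now hold automatically. Consequently:

(2) The models of a live state arise by choosing, independently, a model on each component of $G[U]$.

**2.3** Let $v\in U$ and $c\in L(v)$. A *pivot* splits the state into two. In the *marked* branch we put $L(v):=\{c\}$. In the *unmarked* branch we delete $c$ from $L(v)$. Both branches are then propagated as in 2.2. They partition the models of the old state.

A procedure that pivots is continued separately in both branches, and so it builds a binary tree. Its *cost* is the largest number of marked branches on a path from the root to a leaf. Each branch deletes a value, so every such path has fewer than $sw$ edges. A leaf is determined by the positions of the marks on its path. Hence:

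(3) A procedure of cost at most $q$ has at most $(sw)^q$ leaves.

To measure progress, define the *mass* of a set $P\subseteq V$ in a live state as

$$m(P):=\prod_{u\in P}\bigl(|L(u)|-1\bigr).$$

It is a positive integer if $P\subseteq U$, and it is zero otherwise. It never increases. For 2-CNFs it is simply 1 or 0. For every integer $p\ge1$:

(4) One plus the total mass of all paths with at most $p$ vertices is at most $\sum_{t=0}^p\bigl((s-1)w\bigr)^t\le(sw)^p$.

Let $N[v]$ consist of $v$ and its neighbors in $G$.

**Lemma 1:** *Let $P$ be a random subset of $U$. Suppose that $v\in U$ and that $N[v]$ meets $P$ with probability at least $\delta$. Then for some $c\in L(v)$ the marked branch is either dead, or its masses $m'$ satisfy*

$$\mathbb E\bigl[m'(P)/m(P)\bigr]\le1-\delta/s^2 .$$

*Proof.* Let $u\in N[v]\cap U$. Then some choice of $c\in L(v)$ shortens $L(u)$ in the marked branch. This is clear for $u=v$, and otherwise it follows from (1). As $|L(v)|\le s$, one value $c$ shortens a list in $P$ with probability at least $\delta/s$. Whenever that happens, $m'(P)\le(1-1/s)\,m(P)$. $\square$

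Pivoting with such a value $c$ will be called *pivoting on $v$ against $P$*.

## 3 Two consequences of excluding a theta

From here to the end of Section 6, the graph $G$ excludes $\Theta(k,\ell)$. Then so do all its induced subgraphs.

A vertex set is *connected* if it induces a nonempty connected graph. Two sets *touch* if they intersect or are joined by an edge. For $z\in U$ let $\mathrm{Ball}_U(z,r)$ be the set of vertices at distance at most $r$ from $z$ in $G[U]$. It is connected.

**3.1** Let $A$ and $B$ be connected sets that do not touch. An *$A$–$B$ link* is an induced path $p_1,\dots,p_t$ outside $A\cup B$ in which $p_1$ is the only vertex with a neighbor in $A$, and $p_t$ is the only vertex with a neighbor in $B$. For instance, in any induced subgraph containing $A\cup B$, the interior of a shortest path from $A$ to $B$ is a link. A link is *long* if $t\ge\ell-1$.

**Lemma 2:** *There are no $k$ pairwise non-touching long $A$–$B$ links. Hence every family of long $A$–$B$ links has a subfamily of fewer than $k$ links such that each member of the family touches one of them.*

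*Proof.* Given $k$ such links, delete everything except them, $A$ and $B$. Contract $A$ and $B$ to single vertices, and contract each link to a path with $\ell-1$ vertices. This yields $\Theta(k,\ell)$, a contradiction. For the second claim take a maximal subfamily of pairwise non-touching links. $\square$

**3.2** Call a subset of $V$ *big* if it has more than $w/2$ elements. Any two big sets intersect.

**Lemma 3:** *One can find in polynomial time a set $D\subseteq U$ with $|D|\le k$ such that every big connected subset of $U$ meets $\mathrm{Ball}_U(a,2\ell)$ for some $a\in D$.*

*Proof.* We work in $G[U]$. If it has no big component, take $D=\emptyset$. Otherwise let $K$ be the big component and pick $z\in K$. List $K$ as $v_1,v_2,\dots$ by nondecreasing distance from $z$.

Let $t\ge0$ be largest such that $G[K\setminus\{v_1,\dots,v_t\}]$ has a big component $B$. Let $Y$ be the set of vertices of $U\setminus B$ with a neighbor in $B$. A big connected set that avoids $Y$ lies inside $B$. By the choice of $t$ it then contains $v_{t+1}$. So it suffices to cover $Y\cup\{v_{t+1}\}$ with $k$ balls of radius $2\ell$.

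Let $h$ be the distance from $z$ to $v_{t+1}$. All vertices of $B$ have distance at least $h$ from $z$. Since $Y\subseteq\{v_1,\dots,v_t\}$, the vertices of $Y$ have distance $h-1$ or $h$ from $z$. If $h<\ell$, take $D=\{z\}$.

Otherwise put $A:=\mathrm{Ball}_U(z,h-\ell)$. Then $A$ and $B$ have distance at least $\ell$. For $y\in Y$ let $Q_y$ be a shortest path from $y$ to $A$, with its end in $A$ removed. It has at most $\ell$ vertices. Since $A\cup Q_y\cup B$ is connected, $Q_y$ contains an $A$–$B$ link, and this link is long.

By Lemma 2 there is $Y'\subseteq Y$ with $|Y'|<k$ such that each $Q_y$ touches some $Q_{y'}$ with $y'\in Y'$. Then $y$ and $y'$ have distance at most $2\ell-1$. Take $D:=Y'\cup\{v_{t+1}\}$. $\square$

These balls may contain most of $U$, so we cannot afford to try all values of their variables. Instead, Section 6 will produce two such families of balls that lie far apart, and disconnect them from each other.

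## 4 Pulling apart two distant connected sets

**4.1** The procedure `Pull-Apart` receives two connected sets $A,B\subseteq V$ whose distance in

$$\Gamma:=G[U\cup A\cup B]$$

is at least $\ell$. The sets $A$ and $B$ may contain closed variables. A vertex of $A\cup B$ stays there when it becomes closed, so that $A$ and $B$ remain connected. The graph $\Gamma$ always refers to the current $U$, $A$ and $B$.

The *gap* $M$ consists of the vertices of $\Gamma$ outside $A\cup B$ that have a path in $\Gamma$ to $A\cup B$. While $M\ne\emptyset$, we perform a round consisting of two steps.

**(P1)** As long as $\Gamma$ contains an $A$–$B$ link with fewer than $2\ell$ vertices, do the following. Let $P$ be a random such link, chosen with probability proportional to its mass. Pick $v\in U$ maximizing the probability that $N[v]$ meets $P$. Pivot on $v$ against $P$.

**(P2)** Let $M_A$ consist of those vertices of the current gap that are at least as close to $A$ as to $B$ in $\Gamma$. Put $M_B:=M\setminus M_A$. If $|M_A|\ge|M_B|$, replace $A$ by $A\cup M_A$. Otherwise replace $B$ by $B\cup M_B$.

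Thus (P1) increases the distance between the two sets, and (P2) spends the gain on absorbing half of the gap. All probabilities are computed by listing the links, so the procedure is deterministic.

**Lemma 4:** *`Pull-Apart` has cost $O(s^2k\ell^2\log^2(sw))$. In each of its live final states, no component of $G[U]$ meets both of the given sets $A$ and $B$.*

*Proof.* We show that $A$ and $B$ stay connected and at distance at least $\ell$ in $\Gamma$. Step (P1) preserves this, since it only removes vertices outside $A\cup B$ from $\Gamma$.

All links considered in (P1) are therefore long, and they lie in $U$. By Lemma 2 there are fewer than $2k\ell$ vertices $v\in U$ whose sets $N[v]$ together meet all these links. So the chosen $N[v]$ meets $P$ with probability at least $1/(2k\ell)$.

Let $T$ be the total mass of these links. By (4) we have $T\le(sw)^{2\ell}$. By Lemma 1, each live marked branch multiplies $T$ by at most $1-1/(2k\ell s^2)$. Unmarked branches do not increase $T$, and we only pivot while $T\ge1$. Hence (P1) has cost $O(s^2k\ell^2\log(sw))$.

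Write $d$ for distance in $\Gamma$ after (P1). Then $d(A,B)>2\ell$. Let $x\in M_A$, and let $u$ lie on a shortest path from $x$ to $A$. We have

$$d(u,A)=d(x,A)-d(x,u)\le d(x,B)-d(x,u)\le d(u,B).$$

So this path stays inside $A\cup M_A$, which is therefore connected. Moreover

$$2\,d(x,B)\ge d(x,A)+d(x,B)\ge d(A,B)>2\ell .$$

So $A\cup M_A$ has distance more than $\ell$ from $B$. The same argument, with $d(x,B)<d(x,A)$, applies to $B\cup M_B$. As (P2) does not change $\Gamma$, it preserves both properties.

Step (P1) does not enlarge the gap, and (P2) at least halves it. The gap is thus empty after at most $1+\log w$ rounds. At that point $A$ and $B$ are two different components of $\Gamma$. They contain the given sets, and $G[U]$ is an induced subgraph of $\Gamma$. $\square$

## 5 Making all balls light

**5.1** The procedure `Lighten` receives an integer radius $R\ge1$, a number $0<\varepsilon\le1$, and positive weights $\omega$ on $V$ with $\omega(V)=1$. It repeats the following step.

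**(L)** Look for a ball $C=\mathrm{Ball}_U(z,R)$ with $\omega(C)>\varepsilon$, and stop if there is none. Otherwise define a random path $P$ as follows. Draw $u,u'\in C$ independently, with probabilities proportional to $\omega$. Among the paths from $u$ to $u'$ in $G[U]$ with at most $2R$ edges, draw $P$ with probability proportional to its mass. Pick $v\in U$ maximizing the probability that $N[v]$ meets $P$. Pivot on $v$ against $P$.

Such paths exist because $u$ and $u'$ lie in one ball. If $u=u'$, then $P$ is that single vertex. Again all probabilities are computed exactly.

**Lemma 5:** *In step (L), the set $N[v]$ meets $P$ with probability at least*

$$\delta:=\frac1{(2R+1)\,k^2(\ell+1)^2}.$$

*Proof.* Suppose that for every $v\in U$ the probability is below $\delta$. We place a random image of $\Theta(k,\ell+1)$ in $G[U]$. For each of its vertices draw a point of $C$, independently and proportionally to $\omega$. Then for each of its edges $e$ independently draw a path $P_e$ between the two corresponding points, as in (L).

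If the edges $e$ and $f$ have no common end, then $P_e$ and $P_f$ are independent copies of $P$. As $P_e$ has at most $2R+1$ vertices, they touch with probability less than $(2R+1)\delta$. There are fewer than $k^2(\ell+1)^2$ such pairs. So we can fix an outcome in which $P_e$ and $P_f$ touch only if $e$ and $f$ have a common end.

Let $A$ be the union of the $P_e$ over the edges $e$ at one pole, and define $B$ likewise for the other pole. Both sets are connected. They do not touch, because $\ell+1\ge3$.

Consider one of the $k$ paths of $\Theta(k,\ell+1)$, with edges $e_0,\dots,e_\ell$. Put $S_0:=A$, $S_\ell:=B$, and $S_i:=P_{e_i}$ for $0<i<\ell$. Consecutive sets $S_i$ intersect, and non-consecutive ones do not touch. Hence $G[S_0\cup\dots\cup S_\ell]$ is connected, and $A$ and $B$ have distance at least $\ell$ in it. The interior of a shortest path from $A$ to $B$ in this graph is thus a long link inside $S_1\cup\dots\cup S_{\ell-1}$.

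The $k$ links obtained in this way are pairwise non-touching. This contradicts Lemma 2. $\square$

**Lemma 6:** *`Lighten` has cost $O(s^2k^2\ell^2R^2\varepsilon^{-2}\log(sw))$. In each of its live final states, every ball of radius $R$ in $G[U]$ has weight at most $\varepsilon$.*

*Proof.* Only the cost needs an argument. For $u,u'\in V$ let $T(u,u')$ be the total mass of the paths from $u$ to $u'$ with at most $2R$ edges. Put

$$\Phi:=\sum_{u,u'\in V}\omega(u)\,\omega(u')\,\ln\bigl(1+T(u,u')\bigr).$$

By (4) we have $0\le\Phi\le(2R+1)\ln(sw)$. No term of $\Phi$ ever increases.

Consider a live marked branch of step (L). For $u,u'\in C$ it replaces $T=T(u,u')\ge1$ by $(1-\rho)T$, for some $\rho=\rho(u,u')\in[0,1]$. Here $1-\rho$ is the expectation of $m'(P)/m(P)$ given $u$ and $u'$. By Lemmas 1 and 5, the expectation of $\rho$ over the random pair $u,u'$ is at least $\delta/s^2$. Furthermore

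$$\ln(1+T)-\ln\bigl(1+(1-\rho)T\bigr)\ \ge\ \frac{\rho T}{1+T}\ \ge\ \frac\rho2 .$$

So $\Phi$ drops by at least $\omega(C)^2\delta/(2s^2)\ge\varepsilon^2\delta/(2s^2)$. Dividing the upper bound for $\Phi$ by this number gives the claim. $\square$

## 6 Compressing all models

**6.1** The procedure `Halve` removes all big components from $G[U]$. It starts with the weights $\omega(v):=1$ for all $v\in V$. For $j=1,2,\dots$ it performs the following round.

**(H1)** Run `Lighten` with $R:=5\ell$, with $\varepsilon:=1/(2k^2)$, and with the weights $\omega/\omega(V)$. Let $U_j$ be the resulting set of open variables.

**(H2)** Let $D_j\subseteq U_j$ be the set given by Lemma 3, and put

$$C_j:=\bigcup_{a\in D_j}\mathrm{Ball}_{U_j}(a,5\ell).$$

**(H3)** If $D_j\cap C_i=\emptyset$ for some $i<j$, fix such an $i$ and go to (H4). Otherwise double $\omega(v)$ for all $v\in C_j$ and start the next round.

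**(H4)** For each $a\in D_i$ and $b\in D_j$ in turn, run `Pull-Apart` on $\mathrm{Ball}_{U_i}(a,2\ell)$ and $\mathrm{Ball}_{U_j}(b,2\ell)$. Then stop.

**Lemma 7:** *`Halve` has cost $O(s^2k^7\ell^4\log^2(sw))$. In each of its live final states, every component of $G[U]$ has at most $w/2$ vertices.*

*Proof.* We first bound the number of rounds. By Lemma 6, each set $C_j$ has weight at most $k\varepsilon\,\omega(V)=\omega(V)/(2k)$ when it is formed. So in round $j$, before any doubling,

$$\log\omega(V)\le\log w+(j-1)\log\Bigl(1+\frac1{2k}\Bigr)\le\log w+\frac{3(j-1)}{4k}.$$

A vertex that lies in $t$ of the sets $C_1,\dots,C_{j-1}$ has weight $2^t\le\omega(V)$. Since $|D_j|\le k$, the set $D_j$ therefore meets at most

$$k\log w+\tfrac34(j-1)$$

of these sets. This is less than $j-1$ once $j-1>4k\log w$. So (H4) is reached after at most $4k\log w+2$ rounds.

Next we check that `Pull-Apart` is applicable. Let $a\in D_i$ and $b\in D_j$, and let $A$ and $B$ be the two balls in (H4). We have $U\subseteq U_j\subseteq U_i$. As $b\notin C_i$, the vertices $a$ and $b$ have distance more than $5\ell$ in $G[U_i]$. Hence $A$ and $B$ have distance more than $\ell$ in $G[U_i]$, and so also in its induced subgraph $G[U\cup A\cup B]$.

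Suppose that a final $G[U]$ had a big component $K$. Then $K$ is a big connected subset of both $U_i$ and $U_j$. By Lemma 3 it meets some $\mathrm{Ball}_{U_i}(a,2\ell)$ with $a\in D_i$, and some $\mathrm{Ball}_{U_j}(b,2\ell)$ with $b\in D_j$. This contradicts Lemma 4, whose conclusion persists as $U$ shrinks.

Finally, each run of (H1) costs $O(s^2k^6\ell^4\log(sw))$ by Lemma 6. Step (H4) costs $O(s^2k^3\ell^2\log^2(sw))$ by Lemma 4. Summing gives the bound. $\square$

**6.2** The algorithm `All-Nested-Rows` first propagates the given lists. If this yields a dead state, there are no models. A live state is turned into a nested row by two rules.

**(N1)** Each closed variable, and each isolated vertex of $G[U]$, receives its list as its entry.

**(N2)** Each other component $K$ of $G[U]$ becomes a block. To compute its wildcard, regard $G[K]$ with its current lists as a list system of its own, and run `Halve` on it. Turn each live final state into a nested row, recursively. The wildcard is the union of these rows, which may be empty.

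**Theorem 2:** *Let $k,\ell,s\ge2$. Consider a list system satisfying (1), with $w$ variables and lists of size at most $s$, whose graph excludes $\Theta(k,\ell)$. Then `All-Nested-Rows` represents its set of models with nesting depth at most $\log w$. The size of the output and the running time are*

$$(sw)^{O(s^2k^7\ell^4\log^3(sw))}.$$

*Within the same time one can count the models. Given weights on the values, one can also find a model of maximum total weight, if there is any model.*

*Proof.* The final states of `Halve` partition the models, so every union in (N2) is disjoint. Correctness now follows from (2) by induction.

By Lemma 7, the blocks inside the wildcard of $K$ have at most $|K|/2$ variables. Blocks have at least two variables, so the nesting depth is at most $\log w$.

Let $q=O(s^2k^7\ell^4\log^2(sw))$ bound the cost of `Halve`. By (3) each wildcard has at most $(sw)^q$ rows, and each row has at most $w$ wildcards. Hence the size is $(sw)^{O(q\log w)}$, and the same bound holds for the total number of pivots. Choosing a pivot requires listing paths with $O(\ell)$ vertices, which takes time $(sw)^{O(\ell)}$.

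To count the models, multiply cardinalities within each row and add them over the rows of each wildcard. To maximize the weight, add within rows and take maxima over the rows of a wildcard. $\square$

Theorem 1 is the case $s=2$. The case $s=3$ gives the same bound for list 3-colorings.

## 7 Consequences and related methods

**7.1** Theorem 2 applies whenever $G$ excludes a fixed graph $H$ that is itself an induced minor of some theta. Examples of such $H$ are all paths, all cycles, all subdivided stars, all subdivisions of $K_{2,k}$, and any number of cycles glued at one vertex. For fixed $s$ the time is then $w^{O(\log^3w)}$.

The central objects of [W] are the ideals of a poset that are independent in a given graph on the same set. Theorem 1 compresses them whenever the union of that graph with the cover graph of the poset excludes $\Theta(k,\ell)$. One may use the comparability graph instead of the cover graph, since this only adds implied clauses.

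**7.2** The *neighbor-depth* $\mathrm{nd}(G)$ is defined in [BKR] as follows. It is 0 for the empty graph. For a disconnected graph it is the maximum over the components. For a connected graph it is the minimum, over all vertices $v$, of

$$\max\{\mathrm{nd}(G-v),\ 1+\mathrm{nd}(G-N[v])\}.\tag{5}$$

**Corollary 1:** *If $G$ has $w\ge2$ vertices and excludes $\Theta(k,\ell)$, then $\mathrm{nd}(G)=O(k^7\ell^4\log^3w)$.*

*Proof.* Apply the algorithm to the clauses $\overline{x}_u\vee\overline{x}_v$, where $uv$ ranges over the edges. In Lemma 1 we may always take $c=1$. Then a marked branch replaces $U$ by $U\setminus N[v]$, and an unmarked branch replaces it by $U\setminus\{v\}$.

The expression (5) bounds the neighbor-depth of disconnected graphs too, because the components not containing $v$ are components of $G-v$. By induction, $\mathrm{nd}(G)$ is at most one plus the largest number of marks along a chain of nested calls of `Halve`. Such a chain has at most $\log w$ calls, and Lemma 7 bounds the cost of each. $\square$

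**7.3** A vertex set $Z$ is a *minimal separator* if $G-Z$ has two components such that every vertex of $Z$ has a neighbor in both. The next result answers the question from [BKR] mentioned in Section 1.

**Corollary 2:** *Let $G$ have $w\ge2$ vertices and at most $S$ minimal separators, where $S\ge2$. Then $\mathrm{nd}(G)=O(\log^7S\cdot\log^3w)$. Given $S$, the models of any 2-CNF with graph $G$, and the list 3-colorings of $G$, can be compressed and counted in time $w^{O(\log^7S\cdot\log^3w)}$.*

*Proof.* It suffices to show that an induced minor $\Theta(k,3)$ forces $2^k$ minimal separators, for then we may take $k=\lfloor\log S\rfloor+1$ and $\ell=3$. The argument is standard; compare [R].

Let $A$ and $B$ be the connected sets that are contracted to the poles. Let $X_i$ and $Y_i$ be those contracted to the inner vertices of the $i$th path, with $X_i$ next to $A$. For $I\subseteq\{1,\dots,k\}$ the sets

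$$A_I:=A\cup\bigcup_{i\in I}X_i\qquad\text{and}\qquad B_I:=B\cup\bigcup_{i\notin I}Y_i$$

are connected and do not touch. Delete $A_I$ and its neighbors, and let $K_I$ be the component that contains $B_I$. Let $Z_I$ be the set of vertices outside $K_I$ with a neighbor in $K_I$. Each of them also has a neighbor in $A_I$. So $Z_I$ is a minimal separator that avoids $A_I\cup B_I$ and separates $A$ from $B$.

Suppose $Z_I=Z_J$ and $i\in I\setminus J$. Then this separator avoids the connected set $A\cup X_i\cup Y_i\cup B$, which is impossible. So the $2^k$ sets $Z_I$ are distinct. $\square$

**7.4** A *string graph* is an intersection graph of curves in the plane. It is an *outerstring graph* if the curves lie in a disk and each has an end on the boundary circle that lies on no other curve.

**Corollary 3:** *Outerstring graphs with $w\ge2$ vertices have neighbor-depth $O(\log^3w)$. Given only the graph, one can count its independent sets and its list 3-colorings, and find an independent set of maximum weight, in time $w^{O(\log^3w)}$.*

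*Proof.* We check that outerstring graphs exclude $\Theta(3,4)$. Suppose not. Choose one curve from each of the three connected sets that are contracted to the midpoints of the paths. Outside the disk, attach three new disjoint curves to their ends. Join the far ends of the new curves by a fourth curve outside the disk.

The resulting string graph has, as an induced minor, the graph $K_{3,3}$ with every edge subdivided once. But string graphs are closed under induced minors, and subdividing every edge of a nonplanar graph never gives a string graph [S]. $\square$

**7.5** Several ingredients of the proof come from earlier work.

- Nested rows are a tree-shaped case of the deterministic decomposable circuits of [DM].
- Branching on a vertex whose neighborhood meets many objects is the method of [GL] and [PPR]. The idea of collecting many separators with little overlap, used in 6.1, is due to [GL].
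- A sum of logarithms of path counts, as in Lemma 6, measures progress in [PPR]. Finding the pivot by sampling, as in Lemma 5, and branching on short connecting paths follow [GLPPR].
- Condition (1) corresponds to the condition on common neighbors in [GORSSS].
- Lemma 3 is a breadth-first layering argument. Much finer information on the coarse structure of such graphs is obtained in [ADG].

The step that carries these methods from long cycles to all thetas is `Pull-Apart`. It destroys only short links. Yet by halving the gap it destroys paths of every length within logarithmically many rounds.

**7.6** We end with the limits of Theorem 1.

First, the wildcards of [W] do not suffice without nesting. They are

$$(a,b,\dots,b)=(1,1,\dots,1)\uplus(0,2,\dots,2),\qquad(a,c,\dots,c)=(1,0,\dots,0)\uplus(0,2,\dots,2).$$

In a row using them, two positions that can each be 1 can be 1 together, unless they are the $a$ and a $c$ of one wildcard. Now take the $t$ triangles of Section 1, whose graph excludes $\Theta(2,2)$. A row inside $Mod(F)$ permits a 1 in at most two positions of each triangle. So at least $(3/2)^t$ such rows are needed.

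Second, the exponent must grow polynomially with $k$. Every graph on $w$ vertices excludes $\Theta(w,2)$. On the other hand, some monotone 2-CNFs require decomposable circuits, and hence nested rows, of size $2^{\Omega(w)}$ [BCMS]. So $k^7$ cannot be replaced by $k^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

Third, our bounds are asymptotic, and the algorithm has not been implemented. We do not know whether the models can be counted in polynomial time for every fixed theta.

## 8 References

**[ADG]** S. Albrechtsen, M. Distel, A. Georgakopoulos, Excluding $K_{2,t}$ as a fat minor, preprint, 2025.

**[BBD]** T. Biedl, A. Biniaz, M. Derka, On the size of outer-string representations, SWAT 2018.

**[BCMS]** S. Bova, F. Capelli, S. Mengel, F. Slivovsky, A strongly exponential separation of DNNFs from CNF formulas, arXiv:1411.1995.

**[BDGTW]** É. Bonnet, J. Duron, C. Geniet, S. Thomassé, A. Wesolek, Maximum independent set when excluding an induced minor: $K_1+tK_2$ and $tC_3\uplus C_4$, ESA 2023.

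**[BKR]** B. Bergougnoux, T. Korhonen, I. Razgon, New width parameters for independent set: One-sided-mim-width and neighbor-depth, WG 2023, arXiv:2302.10643.

**[CH]** Y. Crama, P.L. Hammer, Boolean Functions, Cambridge University Press 2011.

**[DM]** A. Darwiche, P. Marquis, A knowledge compilation map, J. Artificial Intelligence Research 17 (2002) 229–264.

**[DMS]** C. Dallard, M. Milanič, K. Štorgel, Treewidth versus clique number. III. Tree-independence number of graphs with a forbidden structure, J. Combinatorial Theory B 167 (2024).

**[FV]** F.V. Fomin, Y. Villanger, Finding induced subgraphs via minimal triangulations, STACS 2010.

**[GL]** P. Gartland, D. Lokshtanov, Independent set on $P_k$-free graphs in quasi-polynomial time, FOCS 2020.

**[GLPPR]** P. Gartland, D. Lokshtanov, Ma. Pilipczuk, Mi. Pilipczuk, P. Rzążewski, Finding large induced sparse subgraphs in $C_{>t}$-free graphs in quasipolynomial time, STOC 2021.

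**[GORSSS]** C. Groenland, K. Okrasa, P. Rzążewski, A. Scott, P. Seymour, S. Spirkl, $H$-colouring $P_t$-free graphs in subexponential time, Discrete Applied Mathematics 267 (2019).

**[KMPV]** J.M. Keil, J.S.B. Mitchell, D. Pradhan, M. Vatshelle, An algorithm for the maximum weight independent set problem on outerstring graphs, Computational Geometry 60 (2017).

**[PPR]** Ma. Pilipczuk, Mi. Pilipczuk, P. Rzążewski, Quasi-polynomial-time algorithm for independent set in $P_t$-free graphs via shrinking the space of induced paths, SOSA 2021.

**[R]** P. Rzążewski, List 3-Coloring in tame classes of graphs in quasipolynomial time, arXiv:2610.41620.

**[S]** F.W. Sinden, Topology of thin film RC circuits, Bell System Technical Journal 45 (1966) 1639–1662.

**[V]** L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Computing 8 (1979) 410–421.

**[W]** M. Wild, Compression with wildcards: All models of a Boolean 2-CNF, arXiv:1208.2559.
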